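# Exact Dual Estimates by Polynomial Parametrization of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the gap in Shor's dual (sum of squares) estimate can be closed by a polynomial substitution that maps onto the whole feasible set. Let $T\subset\mathbb R^n$ be a compact semialgebraic set whose interior is connected and dense in $T$. We prove that for every polynomial $P$ there is a polynomial map $\varphi$ of the unit ball of $\mathbb R^{n+1}$ onto $T$ for which the estimate for $P\circ\varphi$ is exact. No regularity of the boundary or of the minimizers is needed. More generally, we characterize the compact semialgebraic sets with interior points that have this property. For $P$ bounded below on $\mathbb R^n$, $n\ge2$, we obtain a proper surjective polynomial self-map $\varphi$ of $\mathbb R^n$ such that $P\circ\varphi-\inf P$ is a sum of $2^n$ squares of polynomials. These are existence theorems without degree bounds. The substitution depends on $P$, and for $n\ge3$ it has to.

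**Key words.** Dual estimates, polynomial optimization, sums of squares, polynomial images, resolution of singularities.

Let $P$ be a real polynomial and $T\subseteq\mathbb R^n$ a semialgebraic set. We are concerned with the value

$$P^*=\inf_{x\in T}P(x),\tag{1}$$

which is assumed to be finite.

Shor [23] estimates such values by Lagrangian duality. For a polynomial $Q(y)$ on $\mathbb R^m$ with infimum $Q^*$, he introduces a variable $z_a$ for each monomial $y^a$ up to a given order, with $z_0=1$. He writes $Q$ as a quadratic form in $z$ and imposes all relations $z_az_b=z_cz_d$ with $a+b=c+d$. If $L(z,\lambda)$ is the Lagrange function of this quadratic problem, then $\Psi(\lambda)=\inf_zL(z,\lambda)\le Q^*$.

We call the dual estimate *exact* if $\Psi(\lambda)=Q^*$ for some order and some $\lambda$. The relations span all quadratic forms in $z$ that vanish under $z_a=y^a$, and a non-negative quadratic function is a sum of squares. So, as in Theorem 1 of [23], exactness means

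$$Q-Q^*=\sigma_0.\tag{2}$$

Here and below $\sigma_0,\sigma_1$ denote sums of squares of polynomials.

To minimize over the closed unit ball $B^m$, one writes the constraint as $|y|^2+y_0^2=1$ and adds its products with monomials. Exactness then means that $Q-Q^*$ is a sum of squares modulo this equation. After averaging over the sign of $y_0$ this becomes

$$Q-Q^*=\sigma_0+(1-|y|^2)\,\sigma_1.\tag{3}$$

Both (2) and (3) can fail.

Changes of variables enter [23] in two places. Translations are shown not to affect exactness, and $x_i=y_i^2$ is used to remove the constraints $x\ge0$. But a set that has one polynomial parametrization has many, and they give different estimates. This suggests a question. *For which $T$ can one always choose a polynomial map $\varphi$ onto $T$ so that the estimate for $Q=P\circ\varphi$ is exact?* Since $\varphi$ is onto, the new problem has the value $P^*$, and no minimizer of (1) is lost.

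We answer the question for compact sets with interior points, for the whole space and for the orthant.

## 1. The Minimization Problem on a Compact Set

THEOREM 1. *Let $T\subset\mathbb R^n$ be a compact semialgebraic set with nonempty interior $\Omega$. The following are equivalent.*

(a) *$T$ is the closure of $\Omega$, and some polynomial curve $\gamma:[0,1]\to T$ meets every connected component of $\Omega$ and lies in $\Omega$ for all but finitely many parameter values.*

(b) *For every polynomial $P$ there is a polynomial map $\varphi$ with $\varphi(B^{n+1})=T$ and*
$$P(\varphi(y))-P^*=\sigma_0(y)+(1-|y|^2)\,\sigma_1(y).$$

(c) *$T$ is the image of some ball $B^m$ under a polynomial map.*

*In particular, (b) holds whenever $\Omega$ is connected and dense in $T$.*

For the last sentence one takes a constant curve. Before the proof we show how the choice of $\varphi$ matters.

EXAMPLE. Let $T=[-1,1]^3$ and let $P$ be the Motzkin form
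$$M(x)=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2 .$$
It is non-negative and is not a sum of squares of cubic forms. Comparison of lowest terms shows that it is not a sum of squares of analytic functions near $0$ either.

The map $w_i=4y_i^3-3y_i$ sends $B^3$ onto $T$ and is a local diffeomorphism at $0$. Hence (3) fails for the substitution $x=w$. The substitution $x_i=w_i^3$ also maps $B^3$ onto $T$. With $a=w_1^2w_2$, $b=w_1w_2^2$, $c=w_3^3$ it gives the classical identity
$$M=\tfrac12(a^2+b^2+c^2)\big[(a^2-b^2)^2+(b^2-c^2)^2+(c^2-a^2)^2\big],$$
and the estimate is exact.

*Proof of Theorem 1.* The main implication is (a) $\Rightarrow$ (b). We sweep out $T$ by polynomial arcs $c(u,t)$ that start at a common point. Along the arcs, $P-P^*$ has a representation that is polynomial in $t$ and rational in $u$. We reparametrize $u$ so that the denominators have no real zeros, and then cancel them by a substitution for $t$.

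All varieties below are smooth and defined over $\mathbb R$. A rational function or map is *regular on* a set of real points if it is defined at each of them. Finitely many functions regular on $\mathbb P^k(\mathbb R)$ can be written as quotients of forms of one positive even degree, with a common positive definite denominator.

We call a $k$-dimensional variety *plain* if every real point has a Zariski neighbourhood that is isomorphic over $\mathbb R$ to an open subset of $\mathbb A^k$. Such an isomorphism is a *chart*. The projective quadric whose real points form the sphere $S^k$ is plain, by stereographic projection.

We use four known results.

- **(A)** A non-negative rational function of $m$ real variables is a sum of $2^m$ squares of rational functions (Artin [1], Pfister [17]). If $K$ is a field of characteristic $0$ and $p\in K[t]$ is a sum of $r$ squares in $K(t)$, then $p$ is a sum of $r$ squares in $K[t]$ (Cassels [7]).
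- **(B)** By finitely many blow-ups with smooth centres, a rational map to a projective space can be made a morphism. By such blow-ups a nonzero polynomial can also be made, in the local ring of each point, a unit times a monomial in a regular system of parameters (Hironaka [11]).
- **(C)** The blow-up of a plain variety along a smooth centre is plain ([10], [5]; for the real case see also [2, Example 2.2]).
- **(D)** A polynomial that is strictly positive on $B^m$ has the form $\sigma_0+(1-|y|^2)\sigma_1$ (Schmüdgen [22]).

On real points, a blow-up with smooth centre is a proper surjection whose fibres are points or real projective spaces. It therefore preserves connectedness.

LEMMA 1 (*squares along arcs*). *Let $K$ be the field of rational functions on $S^k$, $k\ge1$, and let $r=2^{k+1}$. Let $p(u,t)$ be a polynomial in $t$ with coefficients regular on $S^k$, and let $p(u,0)$ be constant.*

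(i) *If $p\ge0$ on $S^k\times\mathbb R$, then $p=|F|^2$ with $F\in K[t]^r$.*

(ii) *If $p\ge0$ on $S^k\times[0,1]$, then $p=|F|^2+t(1-t)|G|^2$ with $F,G\in K[t]^r$.*

*In both cases $F(u,0)$ can be taken constant, and all coefficients of $F$ and $G$ are bounded on the part of $S^k$ where they are defined.*

*Proof.* The field $K(t)$ is a field of rational functions of $k+1$ variables, so (A) gives the representation in (i).

For (ii) let $\deg_tp\le2e$ with $e\ge1$. The polynomial $(1+s^2)^{2e}p\big(u,s^2/(1+s^2)\big)$ is non-negative and even in $s$, of degree at most $4e$. By (A) it equals $|A_0(s^2)+sA_1(s^2)|^2$ for vector polynomials $A_0,A_1$ over $K$. Since $K$ is formally real, $\deg A_0\le e$ and $\deg A_1\le e-1$. Take the even part in $s$ and put $s^2=t/(1-t)$. This gives (ii) with
$$F=(1-t)^eA_0\Big(\frac t{1-t}\Big),\qquad G=(1-t)^{e-1}A_1\Big(\frac t{1-t}\Big).$$

In both cases $|F(u,0)|^2$ is a constant $\kappa\ge0$. Put $v=F(u,0)-(\sqrt\kappa,0,\dots,0)$. If $v\ne0$, then $|v|^2\ne0$ in $K$. The reflection of $K^r$ in $v^\perp$ then preserves $|F|^2$ and makes $F(u,0)$ constant.

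Finally, for each fixed $t\in(0,1)$ the identity bounds $F(u,t)$ and $G(u,t)$ uniformly in $u$. The coefficients are linear combinations of finitely many such values. ∎

LEMMA 2. *Let $X$ be an irreducible plain projective variety of dimension $k\ge1$, and let $Y=X(\mathbb R)$ be nonempty and connected. Then there is a regular map of $\mathbb P^k(\mathbb R)$ onto $Y$.*

*Proof.* Remove from $X$ a quadric without real points. This gives an affine variety $X'\subset\mathbb A^N$ with $X'(\mathbb R)=Y$.

Around a given point of $Y$ take a chart $\chi$ on $U=\{f\ne0\}\subset X'$, where $f$ is a polynomial. After shrinking $U$ we have $\chi^{-1}=A/b$, where $A$ and $b$ are polynomial and $b\circ\chi$ is invertible on $U$. The components of $\chi$ and $1/(b\circ\chi)$ lie in $\mathbb R[X'][1/f]$. Expand $A$ and $b$ at $\chi(x)$ and divide both by $b(\chi(x))$. For large $e$ this gives
$$s(x,w):=\chi^{-1}\big(\chi(x)+f(x)^ew\big)=\frac{x+\alpha(x,w)}{1+\beta(x,w)},\qquad w\in\mathbb R^k,$$
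with polynomials $\alpha,\beta$ that vanish at $w=0$.

For small $\varepsilon$ the map $s$ is therefore regular on $Y\times\{|w|\le\varepsilon\}$. It takes values in $Y$, because it satisfies the equations of $X'$ identically, and $s(x,0)=x$. Moreover $s(x,w)=x'$ for
$$w=\big(\chi(x')-\chi(x)\big)/f(x)^e,\tag{4}$$
provided that $x,x'\in U(\mathbb R)$ and $|w|\le\varepsilon$.

By compactness there are finitely many such maps $s_1,\dots,s_l$, a common $\varepsilon$, and a $\delta>0$ with the following property. From each $x\in Y$, one of the $s_i$ reaches, by formula (4), all $x'\in Y$ with $|x'-x|<\delta$.

Fix $x_0\in Y$. Since $Y$ is compact and connected, there is an $L$ such that every point is reached from $x_0$ in $L$ steps shorter than $\delta$. Apply $s_1,\dots,s_l$ to $x_0$ in turn, for $L+1$ rounds, with a new parameter $w$ at each application. The result is a regular map $\Gamma:C\to Y$, where $C$ is a product of balls. Near each point of $Y$ the map $\Gamma$ has a continuous right inverse. Indeed, the first $L$ rounds reach that point, the last round uses (4), and all unused parameters are set to zero.

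Choose finitely many local parametrizations $\theta_\nu$ of the manifold $Y$, defined on the open ball of radius $2$, such that the sets $\theta_\nu(\frac12B^k)$ cover $Y$ and $\Gamma$ has a continuous right inverse $\omega_\nu$ over $\theta_\nu(B^k)$. Place disjoint copies $B_\nu$ of $B^k$ in $\mathbb P^k(\mathbb R)$. By Tietze's theorem the maps $\omega_\nu\circ\theta_\nu$ on $B_\nu$ extend to a continuous map $g:\mathbb P^k(\mathbb R)\to C$. Shrinking $g$ slightly towards $0$ and applying the Stone–Weierstrass theorem, we approximate it uniformly by a regular map $\tilde g$ with values in $C$.

If the approximation is close enough, $\theta_\nu^{-1}\circ\Gamma\circ\tilde g$ is defined on $B_\nu$ and moves each point by less than $\frac12$. By Brouwer's theorem its image contains $\frac12B^k$. Hence $\Gamma\circ\tilde g$ is onto. ∎

LEMMA 3 (*removal of real zeros of denominators*). *Let $h_1,\dots,h_N$ be rational functions on $S^k$, $k\ge1$, that are bounded where defined. There is a regular map $\rho$ of $\mathbb P^k(\mathbb R)$ onto $S^k$ such that every rational function $h_i\circ\rho$ is regular on $\mathbb P^k(\mathbb R)$.*

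*Proof.* By (B) there is a composition of blow-ups $\pi$, from a variety $X$ to the quadric, such that $(1:h_1:\dots:h_N)\circ\pi$ is a morphism. On a dense subset of $X(\mathbb R)$ its values lie in a compact part of $\mathbb R^N$. The same then holds on all of $X(\mathbb R)$, so each $h_i\circ\pi$ is regular there.

The variety $X$ is plain by (C), and $X(\mathbb R)$ is connected and maps onto $S^k$. Compose $\pi$ with the map of Lemma 2. ∎

The next two lemmas supply the arcs.

LEMMA 4 (*local pieces*). *Let $T$ be a compact semialgebraic set that is the closure of its interior $\Omega$. There are finitely many maps $R_\nu$, regular on $B^n\times[0,1]$, such that*
$$R_\nu\big(B^n\times(0,1]\big)\subset\Omega,\qquad\bigcup_\nu R_\nu\big(B^n\times\{0\}\big)=T.$$

*Proof.* We first construct a rational fold. By a *coordinate system* we mean $n$ rational functions that are regular and vanish at $0\in\mathbb R^n$ and have independent differentials there. We claim that for every coordinate system $\xi$ there are a rational map $\mu$, regular at $0$ with $\mu(0)=0$, and a coordinate system $\eta$, such that
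$$\xi_i\circ\mu=e_i\,\eta_i^2\qquad(i=1,\dots,n),\tag{5}$$
where each $e_i$ is regular and positive at $0$.

Take a rational vector field $V$, regular at $0$, with $d\xi_1(V)\equiv1$. Then
$$\xi_1(y+hV(y))=\xi_1(y)+h+h^2b(y,h),$$
where $b$ is regular at $(0,0)$. Put $h=\kappa\xi_1^2-\xi_1$ with $\kappa>|b(0,0)|$, and let $\mu_1(y)=y+hV(y)$. We get
$$\xi_1\circ\mu_1=\xi_1^2\big(\kappa+(\kappa\xi_1-1)^2b\big),$$
and the second factor is positive at $0$. Since $\mu_1$ is the identity on $\{\xi_1=0\}$, the functions $\xi_1,\xi_2\circ\mu_1,\dots,\xi_n\circ\mu_1$ again form a coordinate system. Repeat the step with this system and the index $2$, and so on. The map $\mu=\mu_1\circ\dots\circ\mu_n$ satisfies (5).

The functions $\sqrt{e_i}\,\eta_i$ are analytic coordinates. So $\mu$ maps each small ball around $0$ onto a neighbourhood of $0$ in the closed orthant $\{\xi\ge0\}$.

Now let $D\ne0$ be a polynomial that vanishes on $\partial T$, and let $\pi:X\to\mathbb A^n$ make $D$ locally monomial, as in (B). Take a real point $x$ of $\pi^{-1}(T)$. By (C), a chart identifies a neighbourhood of $x$ with a neighbourhood of $0\in\mathbb R^n$. There $D\circ\pi$ is a unit times a monomial in a coordinate system $\xi$.

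Consider the $2^n$ open orthants of a small cube in the coordinates $\xi$. Each is connected, and its image under $\pi$ misses $\partial T$. Hence this image either lies in $\Omega$ or misses $T$. In the first case we call the orthant *inner*.

For an inner orthant, change signs so that it is $\{\xi>0\}$. Take $\mu$ from (5) and a vector $v$ with $d\xi_i(0)v=1$ for all $i$, and set
$$R(y,\tau)=\pi\big(\mu(\varepsilon y)+\varepsilon\tau v\big).$$
For small $\varepsilon$ this map is regular on $B^n\times[0,1]$. Every $\xi_i$ increases strictly along $v$ near $0$, so $R(y,\tau)\in\Omega$ for $\tau>0$. By continuity $R(y,0)\in T$.

In some open neighbourhood $N_x$ of $x$, the sets $\mu(\varepsilon B^n)$ cover the closures of the inner orthants. They therefore cover $N_x\cap\pi^{-1}(\Omega)$. Finitely many $N_x$ cover the compact set of real points of $\pi^{-1}(T)$. The corresponding compact sets $R(B^n\times\{0\})$ cover $\Omega$, and hence $T$. ∎

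LEMMA 5 (*sweeping by arcs*). *Assume* (a). *There are a point $a\in T$, a number $\theta\in(0,1)$ and a map $c(u,t)=a+\sum_{j=1}^dc_j(u)t^j$, with all $c_j$ regular on $S^n$, such that*
$$c\big(S^n\times[0,\theta]\big)=c\big(S^n\times[0,1]\big)=T.$$

*Proof.* Since $S^n$ projects linearly onto $B^n$, it suffices to construct $c$ for $u\in B^n$. After shortening and rescaling $\gamma$, we may assume that its endpoints lie in $\Omega$. Put $a=\gamma(0)$.

Each set $R_\nu(B^n\times(0,1])$ from Lemma 4 lies in one component $\Omega_\nu$ of $\Omega$. Choose disjoint intervals $J_\nu=[t_\nu-2\delta,t_\nu+2\delta]\subset(0,1)$ with $\gamma(J_\nu)\subset\Omega_\nu$. Define a continuous map $c^0$ on $B^n\times[0,1]$ by
$$c^0(u,t)=\gamma(t)\ \ \text{outside the }J_\nu,\qquad c^0(u,t)=R_\nu\big(u,(t-t_\nu)^2\big)\ \ \text{for }|t-t_\nu|\le\delta.$$
On the two remaining parts of $J_\nu$, join these maps by homotopies inside $\Omega_\nu$. The homotopies exist because $B^n$ is contractible and $\Omega_\nu$ is path connected.

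Let $\Lambda\subset(0,1)$ be the finite set consisting of the $t_\nu$ and the times at which $\gamma\notin\Omega$. Then $c^0(u,t)\in\Omega$ for $t\notin\Lambda$. Near $B^n\times\{\lambda\}$, for $\lambda\in\Lambda\cup\{0\}$, the map $c^0$ is regular. The Łojasiewicz inequality [3, §2.6] near $\Lambda$, and compactness elsewhere, give $\kappa>0$ and an integer $L\ge1$ with
$$\operatorname{dist}\big(c^0(u,t),\mathbb R^n\setminus\Omega\big)\ge\kappa\prod_{\lambda\in\Lambda}|t-\lambda|^L.\tag{6}$$

Put $\omega(t)=t\prod_{\lambda\in\Lambda}(t-\lambda)^L$. Let $I(u,t)$ be the Hermite interpolation polynomial of $c^0(u,\cdot)$ at the zeros of $\omega$, counted with multiplicity. Its coefficients are regular on $B^n$. By Taylor's formula, $(c^0-I)/\omega$ extends continuously to $B^n\times[0,1]$. Approximate it within $\kappa/2$ by a polynomial map $W$, and set $c=I+\omega W$.

Then $|c-c^0|\le\kappa|\omega|/2$. By (6), $c(u,t)\in\Omega$ for $t\notin\Lambda$. For $t\in\Lambda\cup\{0\}$ we have $c=c^0\in T$. In particular $c(u,0)=a$ and $c(u,t_\nu)=R_\nu(u,0)$. So we may take $\theta=\max t_\nu$. ∎

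(a) $\Rightarrow$ (b). Apply Lemma 1(ii) with $k=n$:
$$P(c(u,t))-P^*=|F(u,t)|^2+t(1-t)|G(u,t)|^2.\tag{7}$$
Apply Lemma 3 to the coefficients of $F$ and $G$. After the substitution $u=\rho(y)$, where $y\in\mathbb R^{n+1}\setminus\{0\}$, all coefficients of $c$, $F$ and $G$ are quotients of forms with a common positive definite denominator $q(y)$.

We may assume that $\theta\le q^2<1$ on the unit sphere. To arrange this, multiply $q$ and all numerators by a form of even degree that approximates a suitable constant multiple of $1/q$ on the sphere.

Now put $t=q(y)^2$. Since $c(u,0)$ and $F(u,0)$ are constant, the three maps
$$\varphi=c(\rho,q^2),\qquad\tilde F=F(\rho,q^2),\qquad\tilde G=q\,G(\rho,q^2)$$
are polynomial in $y$. Identity (7) becomes
$$P\circ\varphi-P^*=|\tilde F|^2+(1-q^2)|\tilde G|^2.$$
On $B^{n+1}$ we have $0\le q^2<1$, so (D) applied to $1-q^2$ gives the required representation. Along each radius $\rho$ is constant and $q^2$ takes all values in $[0,\theta]$. Since $\rho$ is onto, Lemma 5 gives $\varphi(B^{n+1})=T$.

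(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Let $T=\varphi(B^m)$. Since $\Omega\neq\varnothing$, Sard's theorem shows that $d\varphi$ has rank $n$ somewhere. It then has rank $n$ on a dense subset of the open ball. This subset is mapped into $\Omega$, so $\Omega$ is dense in $T$.

Let $D\ne0$ be a polynomial vanishing on $\partial T$. For each of the finitely many components of $\Omega$, choose a point of the open ball that is mapped into that component and at which $D\circ\varphi\ne0$. Join these points by a polynomial curve inside the ball, and let $\gamma$ be its image under $\varphi$. Then $D\circ\gamma$ is a nonzero polynomial, so $\gamma$ meets $\partial T$ only finitely often. This proves Theorem 1. ∎

The same $\varphi$ can serve any finite list of polynomials, since Lemma 3 can be applied to all their coefficients together. If $T$ is only assumed to be the closure of its interior, the theorem applies to the closure of each component of $\Omega$. Problem (1) then splits into finitely many problems on a ball, each with an exact estimate.

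In the original variables no such theorem is possible. Schmüdgen's theorem needs strict positivity, while $P-P^*$ has zeros. Scheiderer [20] showed that in dimension at least three, every finite system of defining inequalities leaves some non-negative polynomial without a representation. Exactness is known under regularity conditions at the minimizers (Nie [14]). It can also be obtained by adding optimality equations [15], which Mai [13] combines with resolution of singularities. That approach replaces the feasible set by a set of critical points.

Fernando and Ueno [9] studied the problem of describing the polynomial images of a ball, with optimization and positivity certificates among their motives. They solved it for finite unions of full-dimensional polytopes and of certain other special pieces. Carbone and Fernando [6] solved the analogous problem for Nash maps. To our knowledge, the equivalence of (a) and (c) for polynomial maps is new. The use of resolution and folding in Lemma 4, and of interpolation along a path in Lemma 5, is modelled on these works.

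The maps $s(x,w)$ in Lemma 2 are Gromov's localized sprays [10]. Kucharz [12] obtained surjective regular maps in this spirit for varieties with globally defined sprays.

## 2. The Minimization Problem in the Whole Space

Without constraints we can take straight lines as arcs, and no extra variable is needed.

THEOREM 2. *Let $n\ge2$ and let $P$ be bounded below on $\mathbb R^n$. There is a polynomial map $\varphi$ of $\mathbb R^n$ onto $\mathbb R^n$ such that $P\circ\varphi-P^*$ is a sum of $2^n$ squares of polynomials. The components of $\varphi$ are forms of one degree with no common real zero other than $0$. In particular, $\varphi$ is proper.*

*Proof.* Apply Lemma 1(i) with $k=n-1$:
$$P(tu)-P^*=\Big|F_0+\sum_{j\ge1}F_j(u)t^j\Big|^2,\qquad u\in S^{n-1}.$$
The vectors have $2^n$ components and $F_0$ is constant. Take $\rho$ from Lemma 3 for the components of the $F_j$. Write
$$\rho=\varphi/q,\qquad F_j\circ\rho=w_j/q,$$
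where $q$ is a positive definite form in $y\in\mathbb R^n$, and $\varphi,w_j$ are vectors of forms of the same degree as $q$. The substitution $u=\rho(y)$, $t=q(y)$ gives
$$P(\varphi(y))-P^*=\Big|F_0+\sum_{j\ge1}q(y)^{j-1}w_j(y)\Big|^2.$$
We have $|\varphi|=q$, so $\varphi$ vanishes only at $0$ and is proper. It is homogeneous of positive degree and takes every direction, so it is onto. ∎

Thus Hilbert's 17th problem has a solution without denominators, and with Pfister's number of squares, if a proper surjective substitution is allowed.

The remedy for the gap discussed in [23] is multiplication by a positive polynomial. In general such a multiplier cannot be free of zeros. If $hM$ is a sum of squares, then comparison of lowest terms forces $h(0)=0$. For a similar reason the denominators in Lemma 1 may have real zeros, and clearing them directly would lose the lines through some of the minimizers. Lemma 3 is what keeps these lines.

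For a positive definite form, Reznick's theorem [19] on the multiplier $|x|^{2N}$ shows that $\varphi(y)=|y|^{2N}y$ gives a sum of squares for large $N$. Theorem 2 needs neither homogeneity nor strict positivity.

## 3. The Non-Negative Orthant and Polyhedra

COROLLARY. *Let $T=\psi(\mathbb R^m)$ for a polynomial map $\psi$, $m\ge2$, and let $P$ be bounded below on $T$. There is a polynomial map $\varphi$ of $\mathbb R^m$ onto $T$ such that $P\circ\varphi-P^*$ is a sum of $2^m$ squares of polynomials.*

*Proof.* Apply Theorem 2 to $P\circ\psi$ and compose. ∎

With $\psi_i=y_i^2$ this covers the orthant problem of [23, Section 2]. By [8], a convex polyhedron in $\mathbb R^n$ whose recession cone has dimension $n$ is a polynomial image of $\mathbb R^n$, so the corollary applies to it too. Polytopes with interior points are covered by Theorem 1.

Power substitutions close the gap for many forms that come from the inequality of arithmetic and geometric means (Reznick [18]). They do not suffice in general. The Horn form
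$$H=\Big(\sum x_i\Big)^2-4\sum x_ix_{i+1},\qquad i\in\mathbb Z/5,$$
is non-negative on the orthant, but no substitution $x_i=y_i^k$ makes it a sum of squares (see [4, Example 3.4]).

For this form a map of another kind is easy to write down. Parrilo's identity [16] reads
$$\Big(\sum x_i\Big)H=\sum x_i(x_i-x_{i+1}+x_{i+2}+x_{i+3}-x_{i+4})^2+4\sum x_ix_{i+1}x_{i+3}.$$
It shows that $x_i=|y|^2y_i^2$ makes $H$ a sum of squares. By the corollary, every form that is non-negative on the orthant becomes a sum of squares under some polynomial parametrization of the orthant.

## 4. Dependence of the Substitution on the Objective

THEOREM 3. *Let $n\ge3$ and let $T\subseteq\mathbb R^n$ have an interior point. Let $\varphi_1,\varphi_2,\dots$ be polynomial maps of balls or Euclidean spaces onto $T$. There is a polynomial $P$ of degree $6$ with $P^*=0$ such that the estimate for $P\circ\varphi_j$ is exact for no $j$.*

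*Proof.* Replace each ball by the sphere $|y|^2+y_0^2=1$. Every $\varphi_j$ is then defined on an analytic manifold without boundary. Exactness means that $P\circ\varphi_j-P^*$ is a sum of squares of polynomial functions on that manifold.

By Sard's theorem, some interior point $b$ of $T$ is a regular value of all the $\varphi_j$. Put $P(x)=M(x_1-b_1,x_2-b_2,x_3-b_3)$. Each $\varphi_j$ has an analytic right inverse near $b$. Exactness would therefore make $M$ a sum of squares of analytic functions near $0$, which is impossible. ∎

The idea of moving a bad point to a generic position is due to Scheiderer [21].

## 5. Final Remarks

For the sets treated here, the gap can always be removed by a suitable choice of parametrization. Our construction uses $P^*$, resolution of singularities and uniform approximation. It gives neither a bound on the degree of $\varphi$ nor a numerical method.

The implication (c) $\Rightarrow$ (b) extends to sets without interior points if the dimension of the ball is left free: apply Theorem 1 to the ball itself and compose. In that case, however, (c) has algebraic obstructions. For instance, the oval of a smooth plane cubic carries no nonconstant polynomial curve.

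We do not know whether $B^{n+1}$ can be replaced by $B^n$ in Theorem 1. Nor do we know whether every non-negative polynomial becomes a sum of squares under some polynomial bijection of $\mathbb R^n$.
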